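# A short proof of the joint asymptotic normality of intermediate conditional expectile and quantile estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Girard, Stupfler and Usseglio-Carleve showed that kernel estimators of several intermediate conditional expectiles and of an intermediate conditional quantile are jointly asymptotically normal. Their theorem concerns independent, identically distributed data with a conditional heavy tail of von Mises type and tail index below 1/2, under local regularity and negligible-bias conditions. We give a short, self-contained proof of the full theorem. The responses are written as conditional quantiles of uniform variables independent of the covariates. One variance bound for indicator functions, integrated over the threshold, then reduces all the estimators to weighted sums of fixed functions of these uniform variables. The limiting covariance is proportional to the Gram matrix of these functions. The argument also yields a linear representation of the estimators.

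**Keywords.** Asymptotic normality, conditional distribution, expectiles, heavy tails, kernel estimation, quantile transform.

## 1 Introduction

Expectiles are the least squares counterparts of quantiles. Following Newey and Powell (1987), the expectile of level $\alpha\in(0,1)$ of an integrable random variable $Y$ is

$$e(\alpha)=\operatorname*{arg\,min}_{t\in\mathbb R}\mathbb E\left[\eta_\alpha(Y-t)-\eta_\alpha(Y)\right],\qquad \eta_\alpha(u)=|\alpha-\mathbb 1_{\{u\le0\}}|\,u^2. \tag{1.1}$$

For $\alpha\ge 1/2$ it is a coherent risk measure (Bellini et al., 2014), which explains the interest in estimating it at levels close to 1. For heavy tails without covariates, Daouia et al. (2018) proved the asymptotic normality of sample expectiles at intermediate levels. Daouia et al. (2020) then obtained, under a second-order condition, joint Gaussian approximations of the tail expectile and quantile processes.

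The basic result in the presence of a covariate is Theorem 1 of Girard et al. (2022a), from which these authors derive their results on extrapolating sample expectiles and on tail index estimation. Related theory has since been developed for functional covariates (Girard et al., 2022b) and for mixing data (Daouia et al., 2023), and Xiong and Peng (2023) use the theorem to study conditional tail moments.

The original proof rests on seven lemmas and a corollary. It finds the asymptotics of truncated conditional moments of real order and bounds their oscillation in the covariate. It then expands three kinds of covariances, checks a Lyapunov condition, and linearizes a ratio of kernel estimators. Finally it inverts the auxiliary distribution function of Jones (1994), whose tail must also be analyzed. Karamata's theorem, Potter's bounds and earlier results on extreme expectiles and $L^p$-quantiles are used along the way. We are not aware of a shorter proof in the literature.

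Our plan is to transfer the problem to uniform variables before computing any covariance. If $U$ is uniform on $(0,1)$ and $a,b\in[0,1]$, then

$$\operatorname{Var}\left(\mathbb 1_{\{U<a\}}-\mathbb 1_{\{U<b\}}\right)\le|a-b|. \tag{1.2}$$

This inequality compares the kernel estimator of the conditional survival function with a weighted empirical process of uniform variables, one threshold at a time. The comparison at a single threshold handles the quantile. The error bound is integrable in the threshold when the tail index is below $1/2$, and its integral handles the expectiles. What remains is a central limit theorem for a fixed square integrable function of a uniform variable, whose variance is known exactly. Higher truncated moments, covariance expansions, the ratio linearization and the auxiliary distribution are no longer needed. Beyond basic facts on integration and weak convergence, we use only Lindeberg's theorem.

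The individual tools are classical. Locating an estimator through the sign of a monotone estimating function goes back at least to Huber (1964), and is equivalent to the inversion step of Girard et al. (2022a). Uniform variables are used for conditional and heteroscedastic extremes by Gardes et al. (2010) and Einmahl et al. (2016), and Bobbia et al. (2019) advocate coupling with the limiting Pareto model as a way of simplifying proofs. Bounding the $L^1$-norm of an empirical process by the integral of its standard deviation is familiar from del Barrio et al. (1999). The description of the expectile limit as an integral of the Gaussian process that governs quantiles is, without covariates, in Daouia et al. (2020). Our contribution is to combine these ideas so that no functional limit theorem, strong approximation or second-order condition is required.

Section 2 defines the estimators, and Section 3 states the theorem and the linear representation. Complete proofs are in the Appendix.

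## 2 Kernel estimation of conditional quantiles and expectiles

Consider independent copies $(\boldsymbol X_i,Y_i)$, $1\le i\le n$, of a pair $(\boldsymbol X,Y)\in\mathbb R^p\times\mathbb R$, where $\boldsymbol X$ has density $g$. Let $\overline F(\cdot|\boldsymbol x)$, $q(\cdot|\boldsymbol x)$ and $e(\cdot|\boldsymbol x)$ be the survival, quantile and expectile functions of $Y$ given $\boldsymbol X=\boldsymbol x$, so that $q(\alpha|\boldsymbol x)=\inf\{y:\overline F(y|\boldsymbol x)\le1-\alpha\}$. Put $m^{(k)}(\boldsymbol x)=\mathbb E[Y^k\,|\,\boldsymbol X=\boldsymbol x]$. The point $\boldsymbol x$ is fixed from now on.

Given a probability density $K$ on $\mathbb R^p$ and a bandwidth $h_n>0$, set

$$K_i=K\left(\frac{\boldsymbol x-\boldsymbol X_i}{h_n}\right),\qquad \widehat g_n=\frac1{nh_n^p}\sum_{i=1}^nK_i .$$

The estimators $\widehat q_n(\alpha|\boldsymbol x)$ and $\widehat e_n(\alpha|\boldsymbol x)$ are the quantile and the expectile of the distribution giving $Y_i$ a mass proportional to $K_i$. They may be defined arbitrarily when $\widehat g_n=0$, an event whose probability will tend to 0.

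For $\alpha>1/2$, let $r(\alpha)=(1-\alpha)/(2\alpha-1)$. With $u_+=\max(u,0)$,

$$\tfrac12\,\eta_\alpha'(u)=u_+-(1-\alpha)|u|=(2\alpha-1)\left(u_++r(\alpha)u\right). \tag{2.1}$$

This function is continuous and strictly increasing. On $\{\widehat g_n>0\}$ we therefore have, for every $t\in\mathbb R$,

$$\widehat e_n(\alpha|\boldsymbol x)\le t\iff\sum_{i=1}^nK_i\left[(Y_i-t)_++r(\alpha)(Y_i-t)\right]\le0, \tag{2.2}$$

while the definition of a quantile gives

$$\widehat q_n(\alpha|\boldsymbol x)\le t\iff\sum_{i=1}^nK_i\left[\mathbb 1_{\{Y_i>t\}}-(1-\alpha)\right]\le0. \tag{2.3}$$

Girard et al. (2022a) define $\widehat e_n(\alpha|\boldsymbol x)$ by inverting $t\mapsto\sum_iK_i(Y_i-t)_+/\sum_iK_i|Y_i-t|$ at $1-\alpha$. As they observe, and as (2.1) shows, this gives the same estimator.

## 3 Main results

### 3.1 Asymptotic normality at intermediate levels

Fix a norm $\|\cdot\|$ on $\mathbb R^p$, with balls $B(\boldsymbol x,h)$, and write $\|K\|_2^2=\int K^2$. The symbols $\vee$ and $\wedge$ stand for maximum and minimum. The following three assumptions are those of Girard et al. (2022a).

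$(\mathcal K)$ The kernel $K$ is bounded and supported on the unit ball.

$\mathcal C_1(\gamma(\boldsymbol x))$ The function $\overline F(\cdot|\boldsymbol x)$ is positive and of class $C^1$, and $y\overline F'(y|\boldsymbol x)/\overline F(y|\boldsymbol x)\to-1/\gamma(\boldsymbol x)$ as $y\to\infty$, where $\gamma(\boldsymbol x)>0$.

$(\mathcal L)$ Both $g(\boldsymbol x)>0$ and $m^{(2)}(\boldsymbol x)<\infty$ hold, and for some $c>0$ and all $\boldsymbol x'$ near $\boldsymbol x$,

$$|g(\boldsymbol x')-g(\boldsymbol x)|\vee|m^{(1)}(\boldsymbol x')-m^{(1)}(\boldsymbol x)|\vee|m^{(2)}(\boldsymbol x')-m^{(2)}(\boldsymbol x)|\le c\|\boldsymbol x'-\boldsymbol x\|.$$

The variation of the tail with the covariate is measured by

$$\omega_{h}(y|\boldsymbol x)=\sup_{z\ge y,\ \boldsymbol x'\in B(\boldsymbol x,h)}\frac1{\log z}\left|\log\frac{\overline F(z|\boldsymbol x')}{\overline F(z|\boldsymbol x)}\right|,\qquad y>1, \tag{3.1}$$

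which is nonincreasing in $y$.

**Theorem 1** (Girard et al., 2022a). *Let $(\mathcal K)$, $(\mathcal L)$ and $\mathcal C_1(\gamma(\boldsymbol x))$ hold with $\gamma=\gamma(\boldsymbol x)<1/2$, and put $\kappa=\gamma^{-1}-1$. Let $\alpha_n\to1$ and $h_n\to0$ satisfy $nh_n^p(1-\alpha_n)\to\infty$ and $nh_n^{p+2}(1-\alpha_n)\to0$. Given $0<\tau_1<\dots<\tau_J\le1$ and $\tau>0$, take levels with $1-\alpha_{n,j}=\tau_j(1-\alpha_n)$ and $1-a_n\sim\tau(1-\alpha_n)$. Suppose that, for some $\delta\in(0,1)$,*

$$\sqrt{nh_n^p(1-\alpha_n)}\,\log(1-\alpha_n)\left[\omega_{h_n}((1-\delta)e(\alpha_n|\boldsymbol x)|\boldsymbol x)\vee\omega_{h_n}((1-\delta)q(a_n|\boldsymbol x)|\boldsymbol x)\right]\to0. \tag{3.2}$$

*Then*

$$\boldsymbol Z_n:=\sqrt{nh_n^p(1-\alpha_n)}\left\{\left(\frac{\widehat e_n(\alpha_{n,j}|\boldsymbol x)}{e(\alpha_{n,j}|\boldsymbol x)}-1\right)_{1\le j\le J},\ \frac{\widehat q_n(a_n|\boldsymbol x)}{q(a_n|\boldsymbol x)}-1\right\}\xrightarrow{d}\mathcal N\left(\boldsymbol 0,\frac{\|K\|_2^2}{g(\boldsymbol x)}\gamma^2\boldsymbol\Sigma\right),$$

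*where $\boldsymbol\Sigma$ is symmetric and, for $1\le j\le l\le J$,*

$$\Sigma_{j,l}=\frac1{\tau_l}\left[\frac1{1-2\gamma}\left(\frac{\tau_l}{\tau_j}\right)^\gamma-1\right],\qquad \Sigma_{J+1,J+1}=\frac1\tau,$$

$$\Sigma_{j,J+1}=\frac1{\tau_j}\left(\frac{\tau_j}\tau\right)^\gamma\left[\left(\frac1\kappa\wedge\frac{\tau_j}\tau\right)^{1-\gamma}+\left(\frac1\kappa\wedge\frac{\tau_j}\tau\right)^{-\gamma}-\left(\frac{\tau_j}\tau\right)^{-\gamma}\right].$$

The original statement also assumes a finite conditional moment of order $2+\delta$ for the negative part of $Y$. We omit this assumption because the proof does not use it. The hypotheses and the conclusion are otherwise the same.

### 3.2 Representation through uniform variables

Let $U_1,\dots,U_n$ be independent uniform variables on $(0,1)$, independent of the covariates. Generating the responses as $Y_i=q(1-U_i|\boldsymbol X_i)$ does not change the distribution of the sample, and we do so in the rest of the paper. Whether or not the conditional distributions are continuous,

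$$Y_i>y\iff U_i<\overline F(y|\boldsymbol X_i). \tag{3.3}$$

Write $\varepsilon_n=1-\alpha_n$ and $\sigma_n=(nh_n^p\varepsilon_n)^{-1/2}$, both of which tend to 0. For $f\in L^2(0,\infty)$ with bounded support, define

$$W_n(f)=\sigma_n\sum_{i=1}^nK_i\left[f(U_i/\varepsilon_n)-\varepsilon_n\int_0^\infty f\right].$$

For $\lambda>0$, let $\varphi_\lambda(s)=((\lambda/s)^\gamma-1)_+$. This function vanishes for $s\ge\lambda$, and is square integrable because $\gamma<1/2$. Set

$$f_j=\tau_j^{-1}\varphi_{\kappa\tau_j}\quad(1\le j\le J),\qquad f_{J+1}=\tau^{-1}\mathbb 1_{(0,\tau)}.$$

The next result is obtained together with Theorem 1, and explains the form of $\boldsymbol\Sigma$.

**Proposition 1.** *Under the assumptions of Theorem 1, $\Sigma_{j,l}=\int_0^\infty f_jf_l$ for all $j,l\le J+1$, and*

$$\boldsymbol Z_n=\boldsymbol G_n+o_{\mathbb P}(1),\qquad\text{where}\quad\boldsymbol G_n=\frac{\gamma}{g(\boldsymbol x)}\big(W_n(f_j)\big)_{1\le j\le J+1}.$$

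## 4 Appendix

The assumptions of Theorem 1 are in force throughout, and $n$ is taken large enough. We write $\overline F$, $q$, $e$, $g$ and $m$ for $\overline F(\cdot|\boldsymbol x)$, $q(\cdot|\boldsymbol x)$, $e(\cdot|\boldsymbol x)$, $g(\boldsymbol x)$ and $m^{(1)}(\boldsymbol x)$. The letter $C$ denotes constants that do not depend on $n$, $y$ or $\boldsymbol x'$.

### 4.1 Preliminary results

For $k=1,2$ we have $\mathbb EK_1^k=h_n^p\int K^k(\boldsymbol u)g(\boldsymbol x-h_n\boldsymbol u)\,d\boldsymbol u$. Since $n\sigma_n^2\varepsilon_n=h_n^{-p}$ and the density is continuous at $\boldsymbol x$,

$$n\sigma_n^2\varepsilon_n\,\mathbb EK_1\to g,\qquad n\sigma_n^2\varepsilon_n\,\mathbb EK_1^2\to g\|K\|_2^2,\qquad\widehat g_n=\sigma_n^2\varepsilon_n\sum_{i=1}^nK_i\xrightarrow{\mathbb P}g. \tag{4.1}$$

The third limit follows from the first two by Chebyshev's inequality, as $nh_n^p\to\infty$.

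The first lemma collects two known facts about the distribution at $\boldsymbol x$ (for the second, see Bellini et al., 2014).

**Lemma 1.**

*i) As $t\to\infty$, $\overline F(ty)=\overline F(t)\,y^{-1/\gamma+o(1)}$, where the $o(1)$ is uniform in $y\ge1/2$.*

*ii) As $\alpha$ increases from $1/2$ to 1, $e(\alpha)$ increases to infinity, and $\overline F(e(\alpha))\sim\kappa(1-\alpha)$.*

**Proof.** For i), apply the mean value theorem to $s\mapsto\log\overline F(\exp s)$, whose derivative tends to $-1/\gamma$.

By (2.1), $e(\alpha)$ is the unique zero of

$$H_\alpha(t)=\int_t^\infty\overline F(u)\,du+r(\alpha)(m-t).$$

It is thus the point where $(t-m)^{-1}\int_t^\infty\overline F$ equals $r(\alpha)$. This function decreases continuously from $\infty$ to 0 on $(m,\infty)$. Integrating i) over $y\ge1$ shows that it is equivalent to $\overline F(t)/\kappa$ at infinity. Since $r(\alpha)$ decreases to 0 and $r(\alpha)\sim1-\alpha$, ii) follows. $\square$

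The second lemma does not involve the responses.

**Lemma 2.** *If $f\in L^2(0,\infty)$ has bounded support, then $W_n(f)\xrightarrow{d}\mathcal N\left(0,g\|K\|_2^2\int f^2\right)$.*

**Proof.** The variable $\xi_n=f(U_1/\varepsilon_n)$ is independent of $K_1$, with mean $\varepsilon_n\int f$ and second moment $\varepsilon_n\int f^2$. Hence $W_n(f)$ is a sum of independent, identically distributed centered terms, and its variance tends to $g\|K\|_2^2\int f^2$ by (4.1).

Fix $\zeta>0$ and let $M_n=\zeta/(2\sigma_n\sup K)\to\infty$. The first term of the sum can exceed $\zeta$ in absolute value only if $|\xi_n|>M_n$, and its square is then at most $4\sigma_n^2K_1^2\xi_n^2$. Lindeberg's sum is therefore at most $C\int f^2\mathbb 1_{\{|f|>M_n\}}$, which tends to 0. $\square$

The third lemma is the main step. It compares $W_n$ with

$$D_n(t)=\sigma_n\sum_{i=1}^nK_i\left[\mathbb 1_{\{Y_i>t\}}-\overline F(t)\right].$$

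**Lemma 3.** *Let $t_n\to\infty$ satisfy $\overline F(t_n)/\varepsilon_n\to\lambda\in(0,\infty)$ and $\omega_{h_n}(t_n|\boldsymbol x)\log\varepsilon_n=o(\sigma_n)$. Then*

$$D_n(t_n)=W_n(\mathbb 1_{(0,\lambda)})+o_{\mathbb P}(1)\qquad\text{and}\qquad\int_1^\infty D_n(t_ny)\,dy=W_n(\varphi_\lambda)+o_{\mathbb P}(1).$$

**Proof.** By Markov's inequality $t_n\overline F(t_n)$ is bounded. Hence $t_n=O(1/\varepsilon_n)$, and $w_n:=\omega_{h_n}(t_n|\boldsymbol x)\log t_n=o(\sigma_n)$.

Let $y\ge1$ and $\boldsymbol x'\in B(\boldsymbol x,h_n)$, and put $A=(t_ny)^{1/\log t_n}$. By (3.1), and by the convexity of $w\mapsto A^w$ on $[0,1]$,

$$\left|\frac{\overline F(t_ny|\boldsymbol x')}{\overline F(t_ny)}-1\right|\le A^{w_n}-1\le w_nA\le3w_n\,y^{1/\log t_n}.$$

Fix $b\in(2,1/\gamma)$. Lemma 1 i) now gives

$$\left|\overline F(t_ny|\boldsymbol x')-\overline F(t_ny)\right|\le Cw_n\varepsilon_ny^{-b},\qquad d_n(y):=\left|\frac{\overline F(t_ny)}{\varepsilon_n}-\lambda y^{-1/\gamma}\right|\le Cy^{-b}, \tag{4.2}$$

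and also $d_n(y)\to0$ for each $y$.

Consider $R_n(y)=D_n(t_ny)-W_n(\mathbb 1_{(0,\lambda y^{-1/\gamma})})$. With $\pi_i=\overline F(t_ny|\boldsymbol X_i)$ and $\pi=\varepsilon_n\lambda y^{-1/\gamma}$, relation (3.3) yields

$$R_n(y)=\sigma_n\sum_{i=1}^nK_i\left[\pi_i-\overline F(t_ny)\right]+\sigma_n\sum_{i=1}^nK_i\left[\mathbb 1_{\{U_i<\pi_i\}}-\mathbb 1_{\{U_i<\pi\}}-(\pi_i-\pi)\right].$$

Almost surely, $K_i=0$ unless $\boldsymbol X_i\in B(\boldsymbol x,h_n)$. By (4.1) and (4.2), the first sum therefore has $L^1$-norm at most $C(w_n/\sigma_n)y^{-b}$. The terms of the second sum are independent, and are centered given the covariates. By (1.2), (4.1) and (4.2), its variance is at most

$$n\sigma_n^2\,\mathbb E\left[K_1^2|\pi_1-\pi|\right]\le C\left(d_n(y)+w_ny^{-b}\right).$$

Consequently

$$\mathbb E|R_n(y)|\le C\,\frac{w_n}{\sigma_n}\,y^{-b}+C\sqrt{d_n(y)+w_ny^{-b}}.$$

The right-hand side tends to 0 for each $y\ge1$, and taking $y=1$ proves the first claim. It is also at most $Cy^{-b/2}$, which is integrable on $[1,\infty)$. Dominated convergence gives $\mathbb E\int_1^\infty|R_n(y)|\,dy\to0$. The second claim follows by Fubini's theorem, because

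$$\int_1^\infty\mathbb 1_{(0,\lambda y^{-1/\gamma})}(s)\,dy=\varphi_\lambda(s)\qquad\text{for all }s>0.\qquad\square$$

### 4.2 Proof of Theorem 1 and Proposition 1

Fix $j\le J+1$ and $z\in\mathbb R$. Define

$$(\theta_n,\lambda)=\big(e(\alpha_{n,j}),\kappa\tau_j\big)\ \text{ if }j\le J,\qquad(\theta_n,\lambda)=\big(q(a_n),\tau\big)\ \text{ if }j=J+1,$$

and let $t_n=\theta_n(1+z\sigma_n)$. Then $Z_{n,j}\le z$ means that the $j$th estimator is at most $t_n$.

By Lemma 1 and the identity $\overline F(q(a_n))=1-a_n$, we have $\theta_n\to\infty$ and

$$\overline F(t)/\varepsilon_n\to\lambda\quad\text{uniformly for $t$ between $\theta_n$ and $t_n$.} \tag{4.3}$$

If $j\le J$, then $\alpha_{n,j}\ge\alpha_n$, so $t_n\ge(1-\delta)e(\alpha_n)$. If $j=J+1$, then $t_n\ge(1-\delta)q(a_n)$. By (3.2) and the monotonicity of $\omega_{h_n}(\cdot|\boldsymbol x)$, Lemma 3 applies to $t_n$ in both cases. We work on $\{\widehat g_n>0\}$, whose probability tends to 1 by (4.1).

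**The quantile.** Let $j=J+1$. By (2.3), $Z_{n,j}\le z$ if and only if

$$D_n(t_n)\le\widehat g_n\,\frac{\overline F(\theta_n)-\overline F(t_n)}{\sigma_n\varepsilon_n}.$$

The left-hand side is $\tau W_n(f_j)+o_{\mathbb P}(1)$ by Lemma 3. By Lemma 1 i), $\overline F(t_n)=\overline F(\theta_n)(1+z\sigma_n)^{-1/\gamma+o(1)}$, so the right-hand side converges in probability to $\tau gz/\gamma$.

**The expectiles.** Let $j\le J$, $H_n=H_{\alpha_{n,j}}$ and $r_n=r(\alpha_{n,j})\sim\tau_j\varepsilon_n$. Multiply the sum in (2.2) by $\sigma_n/t_n$ and use $(Y_i-t_n)_+=t_n\int_1^\infty\mathbb 1_{\{Y_i>t_ny\}}\,dy$. This shows that $Z_{n,j}\le z$ if and only if

$$\int_1^\infty D_n(t_ny)\,dy+\frac{\sigma_nr_n}{t_n}\sum_{i=1}^nK_i(Y_i-m)\le-\widehat g_n\,\frac{H_n(t_n)}{\sigma_n\varepsilon_nt_n}. \tag{4.4}$$

The integral is $\tau_jW_n(f_j)+o_{\mathbb P}(1)$ by Lemma 3. By $(\mathcal L)$ and (4.1), $K_1(Y_1-m)$ has mean $O(h_n^{p+1})$ and second moment $O(h_n^p)$. The $L^1$-norm of the second term in (4.4) is thus at most

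$$\frac{C\sigma_n\varepsilon_n}{t_n}\left(nh_n^{p+1}+\sqrt{nh_n^p}\right)=\frac C{t_n}\left(\sqrt{nh_n^{p+2}\varepsilon_n}+\sqrt{\varepsilon_n}\right)\to0.$$

Finally, $H_n(\theta_n)=0$ and (4.3) give

$$-H_n(t_n)=\int_{\theta_n}^{t_n}\left(\overline F(t)+r_n\right)dt=z\sigma_n\theta_n\,\tau_j\varepsilon_n\,(\kappa+1+o(1)).$$

As $\kappa+1=1/\gamma$, the right-hand side of (4.4) converges in probability to $\tau_jgz/\gamma$.

**Joint convergence.** We have shown that, for each fixed $\boldsymbol z\in\mathbb R^{J+1}$, there are random vectors $\boldsymbol\Delta_n(\boldsymbol z)=o_{\mathbb P}(1)$ such that, on $\{\widehat g_n>0\}$,

$$\boldsymbol Z_n\le\boldsymbol z\iff\boldsymbol G_n+\boldsymbol\Delta_n(\boldsymbol z)\le\boldsymbol z,$$

the inequalities being componentwise. Since $W_n$ is linear, Lemma 2 and the Cramér–Wold device give $\boldsymbol G_n\xrightarrow{d}\boldsymbol G$, where $\boldsymbol G$ is centered Gaussian with covariances $\gamma^2g^{-1}\|K\|_2^2\int f_jf_l$. Each component of $\boldsymbol G$ has positive variance, and hence no atom. By Slutsky's lemma, for all $\boldsymbol z$ and $\boldsymbol z'$,

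$$\mathbb P(\boldsymbol Z_n\le\boldsymbol z,\ \boldsymbol G_n\le\boldsymbol z')\to\mathbb P(\boldsymbol G\le\boldsymbol z,\ \boldsymbol G\le\boldsymbol z').$$

Thus $(\boldsymbol Z_n,\boldsymbol G_n)\xrightarrow{d}(\boldsymbol G,\boldsymbol G)$. In particular $\boldsymbol Z_n\xrightarrow{d}\boldsymbol G$ and $\boldsymbol Z_n-\boldsymbol G_n=o_{\mathbb P}(1)$.

**The covariance matrix.** It remains to check that $\int f_jf_l=\Sigma_{j,l}$. Clearly $\int f_{J+1}^2=1/\tau$. For $j\le l\le J$, put $\rho=(\tau_l/\tau_j)^\gamma$. The substitution $s=\kappa\tau_ju$ gives

$$\int f_jf_l=\frac\kappa{\tau_l}\int_0^1(u^{-\gamma}-1)(\rho u^{-\gamma}-1)\,du=\frac1{\tau_l}\left[\frac\rho{1-2\gamma}-1\right]=\Sigma_{j,l}.$$

For $j\le J$,

$$\int f_jf_{J+1}=\frac1{\tau\tau_j}\int_0^{\tau\wedge\kappa\tau_j}\left[\left(\frac{\kappa\tau_j}s\right)^\gamma-1\right]ds=\begin{cases}\dfrac1\tau&\text{if }\kappa\tau_j\le\tau,\\[3mm]\dfrac1{\tau_j}\left[\dfrac{(\kappa\tau_j/\tau)^\gamma}{1-\gamma}-1\right]&\text{if }\kappa\tau_j>\tau.\end{cases}$$

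This equals $\Sigma_{j,J+1}$ in both cases, the second because $\kappa^{\gamma-1}+\kappa^\gamma=\kappa^\gamma/(1-\gamma)$. $\square$

## References

Bellini, F., Klar, B., Müller, A., and Rosazza Gianin, E. (2014). Generalized quantiles as risk measures. *Insurance: Mathematics and Economics*, 54:41–48.

Bobbia, B., Dombry, C., and Varron, D. (2019). The coupling method in extreme value theory. arXiv:1912.03155.

Daouia, A., Girard, S., and Stupfler, G. (2018). Estimation of tail risk based on extreme expectiles. *Journal of the Royal Statistical Society: Series B*, 80(2):263–292.

Daouia, A., Girard, S., and Stupfler, G. (2020). Tail expectile process and risk assessment. *Bernoulli*, 26(1):531–556.

Daouia, A., Stupfler, G., and Usseglio-Carleve, A. (2023). Inference for extremal regression with dependent heavy-tailed data. *The Annals of Statistics*, 51(5):2040–2066.

del Barrio, E., Giné, E., and Matrán, C. (1999). Central limit theorems for the Wasserstein distance between the empirical and the true distributions. *The Annals of Probability*, 27(2):1009–1071.

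Einmahl, J. H. J., de Haan, L., and Zhou, C. (2016). Statistics of heteroscedastic extremes. *Journal of the Royal Statistical Society: Series B*, 78(1):31–51.

Gardes, L., Girard, S., and Lekina, A. (2010). Functional nonparametric estimation of conditional extreme quantiles. *Journal of Multivariate Analysis*, 101(2):419–433.

Girard, S., Stupfler, G., and Usseglio-Carleve, A. (2022a). Nonparametric extreme conditional expectile estimation. *Scandinavian Journal of Statistics*, 49(1):78–115. Statements and numbering are cited from the preprint, hal-02114255.

Girard, S., Stupfler, G., and Usseglio-Carleve, A. (2022b). Functional estimation of extreme conditional expectiles. *Econometrics and Statistics*, 21:131–158.

Huber, P. J. (1964). Robust estimation of a location parameter. *The Annals of Mathematical Statistics*, 35(1):73–101.

Jones, M. C. (1994). Expectiles and M-quantiles are quantiles. *Statistics & Probability Letters*, 20:149–153.

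Newey, W. K. and Powell, J. L. (1987). Asymmetric least squares estimation and testing. *Econometrica*, 55(4):819–847.

Xiong, Q. and Peng, Z. (2023). Expectile-based conditional tail moments with covariates. arXiv:2310.18963.
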